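\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Linear-cost Braess--Sarazin solvers for linear elasticity on arbitrary tensor grids in boxes and graded grids in rectilinear domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
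\maketitle

\begin{abstract}
We construct a multilevel Braess--Sarazin iteration for the marker and cell discretization of linear elasticity with Dirichlet boundary conditions on non-uniform tensor-product grids, in any fixed dimension. One step costs $O(N)$ operations on a grid with $N$ cells. On a box, the convergence factor is bounded by a constant less than one that depends only on the dimension. Nothing is assumed about the cell widths, the side lengths, or the Lam\'e constants $\epsilon>0$ and $\lambda\ge0$. In particular, the result covers grids on which the discrete inf-sup constant degenerates. On a Lipschitz rectilinear domain the same holds for grids that are graded at the planes of its faces, with constants that depend on the domain and the grading constant but not on the cell aspect ratios. For boxes with grids graded at the walls, we also prove uniform convergence of a V(1,1)-cycle with exact Jacobi- or Vanka-Braess--Sarazin relaxation. The main tool is a frame on an arbitrary one-dimensional grid that is stable in three consecutive Sobolev norms with absolute constants.
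\end{abstract}

\section{Introduction}

This paper concerns fast solvers for the linear elasticity problem
\begin{equation}\label{eq:pde}
-\epsilon\Delta\bu-(\lambda+\epsilon)\nabla(\nabla\cdot\bu)=\boldsymbol f\quad\text{in }\Omega,\qquad \bu=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb R^d$, $d\ge2$, and $\epsilon>0$, $\lambda\ge0$ are the Lam\'e constants. The limit $\lambda=\infty$ is the Stokes problem. The marker and cell (MAC) scheme for \eqref{eq:pde} does not lock as $\lambda\to\infty$ \cite{RuiSun}. For this scheme He and Li \cite{HeLi} proposed three relaxations of Braess--Sarazin type \cite{BS}, and showed by local Fourier analysis that their optimal smoothing factors on uniform grids are independent of the Lam\'e constants. They left the extension to non-uniform grids as future work.

Non-uniform grids are needed to resolve boundary layers and re-entrant edges, and they bring two difficulties besides the loss of Fourier analysis. First, a graded tensor grid has long thin cells whose orientation varies over the domain. This slows multigrid even for the Poisson equation; see \cite{Costa} for recent measurements. Second, the discrete inf-sup constant can tend to zero, both in slender domains \cite{Sande} and at refined corners \cite{AC}.

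Large $\lambda$ and anisotropy have mostly been studied separately. Multigrid methods that are robust in $\lambda$ were analyzed by Sch\"oberl \cite{Sch}, Hong et al.\ \cite{Hong} and Farrell et al.\ \cite{Farrell} on shape-regular meshes. For scalar anisotropic problems, Griebel and Oswald \cite{GO} used tensor products of one-dimensional splittings, and line relaxation was analyzed in \cite{BH,CNOS}. Brix et al.\ \cite{Brix} obtained an optimal wavelet preconditioner on dyadic grids associated with Gauss--Lobatto points. For incompressible flow, Lemari\'e-Rieusset \cite{Lem} built divergence-free wavelets from two one-dimensional systems related by differentiation, and Stevenson \cite{Ste} obtained such bases on the cube with no-slip conditions. These constructions rest on uniform dyadic refinement. We know of no published solver for \eqref{eq:pde} that is proved to have linear cost and a convergence rate independent of both $\lambda$ and the tensor grid.

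The contribution of this paper is such a solver. Let $N$ be the number of cells. We prove the following.
\begin{itemize}
\item On a box with an \emph{arbitrary} tensor grid, a multilevel Braess--Sarazin relaxation costs $O(N)$ operations per step and converges at a rate that depends only on $d$ (Theorem \ref{thm:box}). Its Schur complement is diagonal, so there is no inner iteration.
\item On every Lipschitz rectilinear domain, such as an L-shape, the Fichera corner or a domain with holes, a sum of these relaxations and a small coarse solve has linear cost and a rate independent of $N$, $\epsilon$ and $\lambda$ (Theorem \ref{thm:domain}). Here the grid must be graded, in the sense of Definition \ref{def:graded}, at the planes of those faces that cut the bounding box. The rate depends on $\Omega$ and the grading constant. A bounded ratio of neighbouring cell widths is sufficient, and the aspect ratios are unrestricted.
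\item On a box with a grid graded at the walls, the Jacobi and Vanka types of relaxation considered in \cite{HeLi}, suitably damped and with exact Schur complement solves, give a uniformly convergent V(1,1)-cycle on our coarse spaces (Theorem \ref{thm:vcycle}).
\end{itemize}
The passage from one dimension to a box follows the ideas of \cite{GO,Lem,Ste}. The main new ingredient is the one-dimensional construction for arbitrary cell widths. It coarsens by a rule that keeps locally widest cells, and it attaches \emph{two} frequencies to each function, one for normal and one for tangential derivatives. Near a wall these can differ by an arbitrarily large factor.

Section \ref{sec:disc} describes the discretization and the relaxation. Section \ref{sec:1d} contains the one-dimensional analysis. In Section \ref{sec:conv} we prove the three convergence theorems, and Section \ref{sec:concl} concludes.

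\section{Discretization and relaxation}\label{sec:disc}

Consider nodes $0=x_0<\dots<x_n=L$. Cell $i$ is $[x_{i-1},x_i]$, with width $h_i$ and centre $c_i$. Put $c_0=0$, $c_{n+1}=L$, $h_0=h_{n+1}=0$ and $g_i=c_{i+1}-c_i$. Let $X$ be the space of cell functions $q=(q_1,\dots,q_n)$, with the convention $q_0=q_{n+1}=0$. Let $Y$ be the space of nodal functions $v$ with $v_0=v_n=0$. We set
\[
\|q\|^2=\sum_{i=1}^nh_iq_i^2,\qquad |q|_1^2=\sum_{i=0}^n\frac{(q_{i+1}-q_i)^2}{g_i},\qquad \|v\|^2=\sum_{i=0}^n g_iv_i^2,\qquad |v|_1=\|\partial v\|,
\]
where $(\partial v)_i=(v_i-v_{i-1})/h_i$. The corresponding inner products are $(\cdot,\cdot)$ and $(\cdot,\cdot)_1$. We identify $q$ with its piecewise linear interpolant at $c_0,\dots,c_{n+1}$, so that $|q|_1^2=\int_0^L(q')^2$. In expressions such as $(q,1)$ and $(q,x)$ the second function is evaluated at the centres. The operator $\partial$ maps $Y$ bijectively onto $\{q:(q,1)=0\}$, and summation by parts gives
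\begin{equation}\label{eq:sbp}
|(\partial v,q)|\le\|v\|\,|q|_1 .
\end{equation}

On a box $R=\prod_j(0,L_j)$ we take such a grid in each direction. The pressure space is $Q=X^1\otimes\dots\otimes X^d$. A displacement $\bu\in V(R)$ has components $u_i\in X^1\otimes\dots\otimes Y^i\otimes\dots\otimes X^d$, and $\dv\bu=\sum_i\partial_iu_i\in Q$. On each tensor product, $\|\cdot\|$ is the product norm. The square of $|\cdot|_1$ is the sum over $j$ of the squared product norms with $|\cdot|_1$ in direction $j$ and $\|\cdot\|$ in the others. For vector fields we sum the squares over the components. Eliminating the pressure $p=\lambda\dv\bu$ from the MAC equations gives
\begin{equation}\label{eq:mac}
(\cA\bu,\bv):=\epsilon(\bu,\bv)_1+\gamma(\dv\bu,\dv\bv)=(\boldsymbol f,\bv)\quad\text{for all }\bv,\qquad \gamma=\lambda+\epsilon .
\end{equation}
For $\lambda=\infty$ we restrict \eqref{eq:mac} to divergence-free fields and omit the second term. We write $\|\bu\|_\cA^2=(\cA\bu,\bu)$.

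A \emph{rectilinear domain} $\Omega$ is the interior of a finite union of closed axis-parallel boxes. Let $R$ be its bounding box. The planes of the faces of $\Omega$ cut $R$ into \emph{blocks}. We assume that these planes are grid planes, and we call their coordinates in the open intervals $(0,L_j)$ \emph{break points}. A box has none. The space $V(\Omega)$ consists of the fields in $V(R)$ that vanish on all faces of cells outside $\Omega$.

\begin{definition}\label{def:graded}
Let $z$ be a node, let $h(z)$ be the smallest width of a cell containing $z$, and let $\Gamma\ge1$. The grid is \emph{$\Gamma$-graded at $z$} if
\[
h_i\le\Gamma\big(\operatorname{dist}(z,\text{cell }i)+h(z)\big)\qquad\text{for all }i.
\]
\end{definition}

A grid whose neighbouring widths have ratio at most $\Gamma$ is $\Gamma$-graded at every node. This includes the usual geometric, algebraic and Chebyshev gradings.

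In a difference across $\partial\Omega$, the MAC scheme on $\Omega$ uses the distance to the wall in place of the distance between two centres; conventions vary at re-entrant edges. If the grid is $\Gamma$-graded at the break points, this multiplies the affected terms of $|\bu|_1^2$ by factors between $1$ and $1+\Gamma$. For estimates whose constants may depend on $\Gamma$, we may therefore use the restriction of \eqref{eq:mac} to $V(\Omega)$. The same applies to any union of blocks.

\subsection{Coarsening}

We return to one dimension. A \emph{gap} is an interval $T=(c_i,c_j)$ with $0\le i<j\le n+1$. Its \emph{inner cells} $i+1,\dots,j-1$ fill an interval of length $r(T)$. Put
\[
\bar r(T)=r(T)+\min(h_i,h_j),\qquad s(T)=\sqrt{r(T)\bar r(T)} .
\]
If $r(T)>0$, choose a widest cell among those that meet the middle third of the interval filled by the inner cells. Its centre is the \emph{pivot} of $T$, and it divides $T$ into two child gaps. Starting from $(0,L)$ we obtain a binary tree in which each centre is a pivot exactly once.

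For $k\in\mathbb Z$ let $\ell_k=2^{-k}$. The \emph{knots of level $k$} are the pivots of the gaps of the tree with $s(T)>\ell_k$. We list them as $y_1<\dots<y_M$ and add $y_0=0$, $y_{M+1}=L$. Let $X_k\subset X$ be the span of the hat functions $\phi_1,\dots,\phi_M$ on these knots. The spaces are nested, with $X_k=\{0\}$ if $\ell_k\ge L$ and $X_k=X$ for large $k$. Define
\[
m_j=(\phi_j,1),\qquad \hat\phi_j=\phi_j/m_j,\qquad \bar y_j=(\hat\phi_j,x),\qquad \delta_j=\bar y_{j+1}-\bar y_j,
\]
with $\bar y_0=0$, $\bar y_{M+1}=L$ and $\hat\phi_0=\hat\phi_{M+1}=0$. We show in Lemma \ref{lem:onelevel} that $\delta_j>0$. Let
\begin{equation}\label{eq:eta}
\eta_{k,j}=\frac{\ell_k^2}{\sqrt{m_j}}\left(\frac{\hat\phi_j-\hat\phi_{j-1}}{\delta_{j-1}}-\frac{\hat\phi_{j+1}-\hat\phi_j}{\delta_j}\right),\qquad 1\le j\le M .
\end{equation}
A pair $\mu=(k,j)$ is \emph{new} if some knot $y_i$ with $|i-j|\le2$ and $1\le i\le M$ is not a knot of level $k-1$. There are at most $5n$ new pairs. We write $\ell_\mu=\ell_k$.

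\subsection{Multilevel Braess--Sarazin relaxation}

{\bf Wall functions.} Let $(0,L)=T_0\supset T_1\supset\cdots$ be the finitely many gaps of the tree with left end $0$ and $r_i:=r(T_i)>0$. Let $f_i$ be the hat function on $T_i$ with its peak at the pivot, scaled so that $(f_i,1)=1$. Define $T_i'$, $r_i'$, $f_i'$ in the same way at the right wall, so that $f_0'=f_0$. For a new pair $\mu=(k,j)$, the first knot of level $k$ is the pivot of some $T_{i(\mu)}$, and the last is the pivot of some $T'_{i'(\mu)}$. Put
\[
\alpha_\mu=(\eta_\mu,1-x/L),\qquad \alpha'_\mu=(\eta_\mu,x/L).
\]

{\bf The frame.} We use the following functions $\zeta_\mu\in X$ and frequencies $a_\mu\le b_\mu$:
\[
\begin{array}{llll}
\hline
\text{index }\mu&\zeta_\mu&a_\mu&b_\mu\\ \hline
0&L^{1/2}f_0&0&1/L\\[2pt]
\text{new pair}&\eta_\mu-\alpha_\mu f_{i(\mu)}-\alpha_\mu'f'_{i'(\mu)}&1/\ell_\mu&1/\ell_\mu\\[2pt]
(T_i,T_{i+1})&r_{i+1}^{1/2}(f_{i+1}-f_i)&(r_ir_{i+1})^{-1/2}&1/r_{i+1}\\[2pt]
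(T'_i,T'_{i+1})&(r'_{i+1})^{1/2}(f'_{i+1}-f'_i)&(r'_ir'_{i+1})^{-1/2}&1/r'_{i+1}\\ \hline
\end{array}
\]
The index set $\Lambda$ has at most $6n$ elements. For $\mu\ne0$ we have $(\zeta_\mu,1)=0$, so there is a unique $\xi_\mu\in Y$ with
\[
\partial\xi_\mu=a_\mu\zeta_\mu .
\]

{\bf The relaxation.} On a box, for $\bmu\in\Lambda^1\times\dots\times\Lambda^d$ and each $i$ with $\mu_i\ne0$, let $\Phi_{\bmu,i}$ be the field whose only nonzero component is the $i$th one, equal to $\zeta_{\mu_1}\otimes\dots\otimes\xi_{\mu_i}\otimes\dots\otimes\zeta_{\mu_d}$. Then
\begin{equation}\label{eq:divframe}
\dv\Phi_{\bmu,i}=a_{\mu_i}\,\zeta_{\mu_1}\otimes\dots\otimes\zeta_{\mu_d}.
\end{equation}
With $i$ ranging over the same indices, define
\[
\ba_\bmu=(a_{\mu_i})_i,\qquad D_\bmu=\operatorname{diag}\Big(a_{\mu_i}^2+\sum_{j\ne i}b_{\mu_j}^2\Big)_i,\qquad \cM_\bmu=\epsilon D_\bmu+\gamma\,\ba_\bmu\ba_\bmu^T .
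\]
The matrix $\cM_\bmu$ takes the place of the Fourier symbol. Given a residual $\boldsymbol r$, we compute the vectors $\boldsymbol r_\bmu=((\boldsymbol r,\Phi_{\bmu,i}))_i$ and solve the Braess--Sarazin systems
\begin{equation}\label{eq:bsr}
\begin{pmatrix}\epsilon D_\bmu&\ba_\bmu\\ \ba_\bmu^T&-1/\gamma\end{pmatrix}
\begin{pmatrix}\bt_\bmu\\ \pi_\bmu\end{pmatrix}=\begin{pmatrix}\boldsymbol r_\bmu\\0\end{pmatrix},\qquad \bmu\neq\boldsymbol 0 .
\end{equation}
Each has a scalar Schur complement, and $\gamma=\infty$ is allowed. We set
\begin{equation}\label{eq:B}
\cB_R\,\boldsymbol r=\Phi\bt:=\sum_{\bmu,i}t_{\bmu,i}\Phi_{\bmu,i}.
\end{equation}
The relaxation is $\bu\leftarrow\bu+\omega\cB_R(\boldsymbol f-\cA\bu)$. One can instead use $\cB_R$ as a preconditioner for conjugate gradients, which needs no damping parameter.

\section{One-dimensional analysis}\label{sec:1d}

In this section the constants in $\lesssim$ and $\simeq$ are absolute. Let $P_k$ be the $(\cdot,\cdot)$-orthogonal projection onto $X_k$. Let $I_k$ be interpolation at the knots, which is the $(\cdot,\cdot)_1$-orthogonal projection onto $X_k$. The Green operator $G:X\to X$ is defined by $(Gq,w)_1=(q,w)$ for all $w\in X$. Explicitly,
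\begin{equation}\label{eq:green}
(Gq)(x)=\sum_ih_iG(x,c_i)q_i,\qquad G(x,y)=x(1-y/L)-(x-y)_+ .
\end{equation}
We write $|q|_0=\|q\|$ and $|q|_{-1}^2=(Gq,q)$. The norm $|\cdot|_{-1}$ is dual to $|\cdot|_1$.

\begin{lemma}\label{lem:split}
Let $T$ be a gap with $r=r(T)>0$ and pivot $c_p$, and let $T'$ be a child of $T$. Then
\[
r(T')\le\tfrac23r,\qquad s(T')^2\le\tfrac23r^2\le\tfrac23s(T)^2,\qquad |T'|\ge\tfrac16\bar r(T).
\]
For $0<\rho\le r/6$, the inner cells with centres within distance $\rho$ of $c_p$ have total width at least $\rho$.
\end{lemma}

\begin{proof}
Cell $p$ meets the middle third. Hence $r(T')\le2r/3$, and $c_p$ has distance at least $r/6$ from both ends of the interval of inner cells. This gives the first and third bounds. The second follows from $\bar r(T')\le r(T')+h_p\le r$.

The cells meeting the middle third have widths at most $h_p$. They extend at least $r/6$ beyond $c_p$ on one side, say the right. Let $i$ be the last of them with $c_i\le c_p+\rho$. If $i$ is the last cell meeting the middle third, then $h_p+\dots+h_i\ge r/6$. Otherwise $h_p+\dots+h_i=c_{i+1}-c_p+(h_p-h_{i+1})/2>\rho$.
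\end{proof}

It follows that the intervals $(y_j,y_{j+1})$ of level $k$ are the maximal gaps of the tree with $s\le\ell_k$. Since $(2/3)^4<1/4$, a gap of the tree with $s\le\ell_{k-1}$ contains at most $16$ of them.

Fix a level with $M\ge1$, and write $\ell=\ell_k$ and $\Delta_j=y_{j+1}-y_j$. If $y_j$ is the pivot of $T$, put $\rho_j=\min(r(T),\ell)$, and put $\rho_0=\rho_{M+1}=\ell$. Then
\begin{equation}\label{eq:gaps}
\Delta_j\ge\frac{\ell^2}{6\min(\rho_j,\rho_{j+1})}\ge\frac{\ell}{6}.
\end{equation}
Indeed, each gap of level $k$ has a parent with $\bar r\ge s>\ell$, so its length exceeds $\ell/6$. If $\rho_j=r(T)<\ell$, then both children of $T$ are gaps of level $k$, and their lengths are at least $\bar r(T)/6>\ell^2/(6\rho_j)$.

Let $N_j$ be the set of cells with centres within distance $\rho_j/48$ of $y_j$, and let $h_j^*$ be the width of the cell centred at $y_j$. By \eqref{eq:gaps} the sets $N_j$ are disjoint and $\phi_j\ge7/8$ on $N_j$. By Lemma \ref{lem:split} the total width of $N_j$ is at least $\max(h_j^*,\rho_j/48)$. The two gaps of level $k$ next to $y_j$ lie in $T$ and have $r\le s\le\ell$, so they have $r\le\rho_j$. Thus $m_j\le h_j^*+2\rho_j$, and
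\begin{equation}\label{eq:mass}
m_j\simeq\sum_{i\in N_j}h_i\simeq h_j^*+\rho_j .
\end{equation}
Finally, on a gap $T=(y_j,y_{j+1})$ let $G_T(x)=(x-y_j)(y_{j+1}-x)/\Delta_j$. At the inner centres $G_T\le\bar r(T)$, so
\begin{equation}\label{eq:trace}
\sum_{c_i\in T}h_iG_T(c_i)\le s(T)^2\le\ell^2,\qquad\text{and hence}\qquad (\hat\phi_j,|x-y_j|)\le2\ell^2/m_j .
\end{equation}
The first bound also holds when $M=0$.

\begin{lemma}\label{lem:level}
For $q\in X$, $w\in X_k$ and $\tilde w\in X_{k'}$ with $k'\ge k$,
\begin{align}
\|q-I_kq\|&\le\ell_k|q-I_kq|_1,\label{eq:jackson}\\
\|w\|^2&\simeq\textstyle\sum_jm_jw(y_j)^2,\label{eq:stable}\\
|w|_1&\lesssim\ell_k^{-1}\|w\|,\label{eq:inverse}\\
|(w,\tilde w)_1|&\lesssim2^{-(k'-k)/2}\,|w|_1\,\ell_{k'}^{-1}\|\tilde w\|.\label{eq:scs}
\end{align}
\end{lemma}

\begin{proof}
A function $e$ that vanishes at both ends of $T$ satisfies $e(x)^2\le G_T(x)\int_T(e')^2$. With \eqref{eq:trace} this gives \eqref{eq:jackson}.

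The bound $\|w\|^2\le\sum_jm_jw(y_j)^2$ follows from convexity. For the converse write $w_j=w(y_j)$. We compare $w_j$ with the value of smallest modulus on $N_j$, and use that $\rho_j^3/|y_j-y_{j'}|^2\le36\min(\rho_j,\rho_{j'})$ for $j'=j\pm1$, by \eqref{eq:gaps}. This gives
\begin{align*}
\rho_jw_j^2&\le96\sum_{i\in N_j}h_iw(c_i)^2+\frac{2\rho_j^3}{48^2}\sum_{j'=j\pm1}\frac{(w_j-w_{j'})^2}{|y_j-y_{j'}|^2}\\
&\le96\sum_{i\in N_j}h_iw(c_i)^2+\frac1{16}\sum_{j'=j\pm1}(\rho_jw_j^2+\rho_{j'}w_{j'}^2).
\end{align*}
Summing over $j$ yields $\sum_j\rho_jw_j^2\le128\|w\|^2$. Also $\sum_jh_j^*w_j^2\le\|w\|^2$, so \eqref{eq:mass} proves \eqref{eq:stable}.

By \eqref{eq:gaps}, $|I_k\tilde w|_1^2\le24\ell_k^{-2}\sum_j\rho_j\tilde w(y_j)^2$. The number $\rho$ of a knot at level $k$ is at most $2^{k'-k}$ times its value at level $k'$. Hence
\[
|I_k\tilde w|_1^2\lesssim\ell_k^{-2}\,2^{k'-k}\|\tilde w\|^2=2^{-(k'-k)}\ell_{k'}^{-2}\|\tilde w\|^2 .
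\]
The case $k'=k$ is \eqref{eq:inverse}. Since $(w,\tilde w)_1=(w,I_k\tilde w)_1$, we also obtain \eqref{eq:scs}.
\end{proof}

\begin{lemma}\label{lem:onelevel}
We have $\delta_j\gtrsim\Delta_j$ for $0\le j\le M$. The functions $\eta_{k,j}$ form a basis of $X_k$, and $w=\sum_jt_j\eta_{k,j}$ satisfies
\[
\|w\|^2+\ell_k^{-4}\|P_kGw\|^2\simeq\sum_jt_j^2 .
\]
\end{lemma}

\begin{proof}
For $1\le j<M$,
\[
m_jm_{j+1}\delta_j=\sum_{i<i'}h_ih_{i'}(c_{i'}-c_i)\big[\phi_j(c_i)\phi_{j+1}(c_{i'})-\phi_j(c_{i'})\phi_{j+1}(c_i)\big].
\]
The subtracted product vanishes unless both centres lie in $(y_j,y_{j+1})$, where $\phi_j$ decreases and $\phi_{j+1}$ increases. So every bracket is nonnegative. For $i\in N_j$ and $i'\in N_{j+1}$ the bracket is at least $3/4$, and $c_{i'}-c_i\ge3\Delta_j/4$. Now \eqref{eq:mass} gives $\delta_j\gtrsim\Delta_j$. For $j=0$ and $j=M$ it suffices to keep the cells of $N_1$ in $(\hat\phi_1,x)$ and those of $N_M$ in $(\hat\phi_M,L-x)$. By \eqref{eq:gaps} and \eqref{eq:mass}, we conclude that $\ell^2/\delta_j\lesssim m_i$ for $i\in\{j,j+1\}\cap\{1,\dots,M\}$.

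Put $\kappa_j=\ell^2t_j/\sqrt{m_j}$ and $\kappa_0=\kappa_{M+1}=0$. Summation by parts gives $w=\sum_j\beta_j\hat\phi_j$, where
\[
\beta_j=\frac{\kappa_j-\kappa_{j-1}}{\delta_{j-1}}-\frac{\kappa_{j+1}-\kappa_j}{\delta_j},\qquad\text{or equivalently}\qquad\kappa_i=\sum_jG(\bar y_i,\bar y_j)\beta_j .
\]
Thus the $\eta_{k,j}$ form a basis. Moreover $|\beta_j|\lesssim\sqrt{m_j}\sum_{|i-j|\le1}|t_i|$, so that
\begin{equation}\label{eq:beta}
\|w\|^2\simeq\sum_j\beta_j^2/m_j\lesssim\sum_jt_j^2 .
\end{equation}

Let $e_{ij}=G(\bar y_i,\bar y_j)-(G\hat\phi_j,\hat\phi_i)$, a symmetric matrix. For $i\le j$, formula \eqref{eq:green} gives
\[
e_{ij}=\sum_{p,p'}h_ph_{p'}\hat\phi_i(c_p)\hat\phi_j(c_{p'})(c_p-c_{p'})_+ .
\]
This vanishes for $j\ge i+2$. For $j=i$ it is at most $2\ell^2/m_i$, by \eqref{eq:trace}. For $j=i+1$ only inner cells of the gap $(y_i,y_{i+1})$ contribute, so $e_{ij}\le r^3/(m_im_j)$ with $r\le\min(\rho_i,\rho_j)$. In all cases $0\le e_{ij}\lesssim\ell^2/\sqrt{m_im_j}$. Therefore
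\[
\big|t_i-\ell^{-2}\sqrt{m_i}\,(Gw,\hat\phi_i)\big|\lesssim\sum_{|j-i|\le1}|\beta_j|/\sqrt{m_j}.
\]
By \eqref{eq:stable}, $\sum_im_i(Gw,\hat\phi_i)^2\simeq\|P_kGw\|^2$. Together with \eqref{eq:beta}, this proves both inequalities.
\end{proof}

We next combine the levels, keeping only the new pairs.

\begin{lemma}\label{lem:dirichlet}
Let $\mu$ range over the new pairs. There are linear functionals $t_\mu$ on $X$ with $q=\sum_\mu t_\mu(q)\eta_\mu$ such that, for $\sigma\in\{-1,0,1\}$, all $q\in X$ and all real coefficients $t_\mu$,
\[
\Big|\sum_\mu t_\mu\eta_\mu\Big|_\sigma^2\lesssim\sum_\mu\ell_\mu^{-2\sigma}t_\mu^2,\qquad\sum_\mu\ell_\mu^{-2\sigma}t_\mu(q)^2\lesssim|q|_\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $w_k$ be the part of $\sum t_\mu\eta_\mu$ on level $k$, and let $\tau_k$ be the Euclidean norm of its coefficients. Lemma \ref{lem:onelevel} and \eqref{eq:inverse} give $|w_k|_\sigma\lesssim\ell_k^{-\sigma}\tau_k$ and $\|P_kGw_k\|\lesssim\ell_k^2\tau_k$. For $k\le k'$ we use \eqref{eq:scs} if $\sigma=1$, and otherwise
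\[
|(w_k,w_{k'})|\le|w_k|_1|w_{k'}|_{-1},\qquad|(w_k,Gw_{k'})|\le\|w_k\|\,\|P_{k'}Gw_{k'}\| .
\]
In each case the inner product is $\lesssim2^{-(k'-k)/2}\ell_k^{-\sigma}\tau_k\,\ell_{k'}^{-\sigma}\tau_{k'}$. Summing proves the first bound.

For the second, let $q_k=(P_k-P_{k-1})q$. We claim that
\begin{equation}\label{eq:lp}
\sum_k\ell_k^{-2\sigma}\|q_k\|^2\lesssim|q|_\sigma^2 .
\end{equation}
For $\sigma=0$ this is orthogonality. For $\sigma=1$, \eqref{eq:jackson} gives
\[
\|q_k\|\le\|q-I_{k-1}q\|\le\sum_{k'\ge k}\ell_{k'-1}|(I_{k'}-I_{k'-1})q|_1 .
\]
The differences on the right are $(\cdot,\cdot)_1$-orthogonal, so Young's convolution inequality applies. For $\sigma=-1$ let $S$ be the left side of \eqref{eq:lp}. By \eqref{eq:inverse} and \eqref{eq:scs},
\[
S=\Big(q,\sum_k\ell_k^2q_k\Big)\le|q|_{-1}\Big|\sum_k\ell_k^2q_k\Big|_1\lesssim|q|_{-1}S^{1/2}.
\]
This proves \eqref{eq:lp}.

Since $q_k\perp X_{k-1}$, we have $I_{k-1}Gq_k=0$. Hence $\|Gq_k\|^2\le\ell_{k-1}^2(q_k,Gq_k)$ by \eqref{eq:jackson}, and $\|Gq_k\|\le4\ell_k^2\|q_k\|$. By Lemma \ref{lem:onelevel}, $q_k=\sum_jt_{k,j}\eta_{k,j}$ with $\sum_jt_{k,j}^2\lesssim\|q_k\|^2$.

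Apart from the factor $\ell_k^2$, the function $\eta_{k,j}$ depends only on $y_{j-2},\dots,y_{j+2}$. Going back through the levels, we find $\eta_{k,j}=(\ell_k/\ell_\mu)^2\eta_\mu$, where $\mu$ is the most recent new pair with the same central knot. Define $t_\mu(q)$ as the sum of $(\ell_k/\ell_\mu)^2t_{k,j}$ over the pairs that lead to $\mu$. There is at most one such pair on each level, and
\[
\ell_\mu^{-\sigma}|t_\mu(q)|\le\sum(\ell_k/\ell_\mu)^{2+\sigma}\,\ell_k^{-\sigma}|t_{k,j}| .
\]
Since $\ell_k\le\ell_\mu$ and $2+\sigma\ge1$, the Cauchy--Schwarz inequality and \eqref{eq:lp} finish the proof.
\end{proof}

The functions $\eta_\mu$ next to a wall have nonzero mean, so they are not derivatives of elements of $Y$. The wall functions correct this.

\begin{theorem}\label{thm:frame}
On every grid, all real coefficients $t_\mu$, $\mu\in\Lambda$, satisfy
\begin{equation}\label{eq:upper}
\Big\|\sum t_\mu\zeta_\mu\Big\|^2\lesssim\sum t_\mu^2,\qquad\Big|\sum t_\mu\zeta_\mu\Big|_1^2\lesssim\sum b_\mu^2t_\mu^2,\qquad\Big\|\sum_{\mu\ne0}t_\mu\xi_\mu\Big\|^2\lesssim\sum_{\mu\ne0}t_\mu^2 .
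\end{equation}
There are linear functionals $t_\mu$ on $X$ such that, for $q\in X$ and $v\in Y$, we have $q=\sum t_\mu(q)\zeta_\mu$, $t_0(\partial v)=0$, and
\begin{equation}\label{eq:lower}
\sum t_\mu(q)^2\lesssim\|q\|^2,\qquad\sum b_\mu^2t_\mu(q)^2\lesssim|q|_1^2,\qquad\sum_{\mu\ne0}a_\mu^{-2}t_\mu(\partial v)^2\lesssim\|v\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
We state the wall estimates at the left wall; those at the right wall are symmetric. Note that $s(T_i)=r_i$ and $r_{i+1}\le\frac23r_i$.

\emph{Wall functions.} Lemma \ref{lem:split}, with $\rho=r_i/12$, gives $0\le f_i\lesssim1/r_i$ and $|f_i|_1^2\lesssim r_i^{-3}$. For $i<j$ the function $f_i$ is linear on $T_j$, so $(f_i,f_j)_1=0$. For $i\le j$ we have $(f_i,f_j)\lesssim1/r_i$. Define the nodal function $F_i(x_p)=\sum_{p'>p}h_{p'}f_i(c_{p'})$. It takes values in $[0,1]$ and is supported on the nodes in $[0,r_i)$, whose weights $g_p$ sum to at most $r_i$. Since the $r_i$ decrease geometrically, all real $A_i$ satisfy
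\begin{equation}\label{eq:wall}
\Big|\sum A_if_i\Big|_\sigma^2\lesssim\sum r_i^{-1-2\sigma}A_i^2\quad(\sigma=0,1),\qquad\Big\|\sum A_iF_i\Big\|^2\lesssim\sum r_iA_i^2 .
\end{equation}

\emph{The means.} By \eqref{eq:eta} and the definition of $\bar y_j$, the number $\alpha_\mu$ vanishes for $\mu=(k,j)$ with $j>1$. For $j=1$ and $i=i(\mu)$ we have $r_i>\ell_k$, $m_1\gtrsim\rho_1=\ell_k$ and $\delta_0\gtrsim\Delta_0\ge r_i/6$. Hence
\[
\alpha_\mu=\frac{\ell_k^2}{\sqrt{m_1}\,\delta_0}\lesssim\frac{\ell_k^{3/2}}{r_i}.
\]
Given coefficients $t_\mu$ on the new pairs, put $w=\sum t_\mu\eta_\mu$ and $A_i=\sum_{i(\mu)=i}\alpha_\mu t_\mu$, and define $A_i'$ likewise. Then
\[
r_i^{-1/2-\sigma}|A_i|\lesssim\sum(\ell_\mu/r_i)^{3/2+\sigma}\,\ell_\mu^{-\sigma}|t_\mu|,
\]
where the sum has at most one term on each level, and $\ell_\mu<r_i$ in every term. Consequently
\begin{equation}\label{eq:charge}
\sum_ir_i^{-1-2\sigma}A_i^2\lesssim\sum_\mu\ell_\mu^{-2\sigma}t_\mu^2\qquad(\sigma=-1,0,1).
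\end{equation}
By construction,
\begin{equation}\label{eq:identity}
\sum t_\mu\zeta_\mu=w-\sum A_if_i-\sum A_i'f_i',\qquad\sum A_i=(w,1-x/L).
\end{equation}

\emph{Proof of \eqref{eq:upper}.} It suffices to treat each row of the table separately. For the new pairs, the first two bounds follow from \eqref{eq:identity}, Lemma \ref{lem:dirichlet}, \eqref{eq:wall} and \eqref{eq:charge}. By \eqref{eq:green}, the slope of $Gw$ at $x_p$ is $(w,1-x/L)-\sum_{p'\le p}h_{p'}w(c_{p'})$. Thus, with $F_i'$ the mirror analogue of $F_i$,
\[
\partial^{-1}\sum t_\mu\zeta_\mu=-(Gw)'+\sum A_iF_i-\sum A_i'F_i' .
\]
The nodal norm of $(Gw)'$ is $|w|_{-1}$. The same estimates with $\sigma=-1$ therefore bound the squared norm of the left side by a multiple of $\sum\ell_\mu^2t_\mu^2$. Replacing $t_\mu$ by $a_\mu t_\mu$ gives the third bound. For the other rows, \eqref{eq:upper} follows from \eqref{eq:wall} and the formula $\xi_\mu=r_i^{-1/2}(F_i-F_{i+1})$ for $\mu=(T_i,T_{i+1})$.

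\emph{Proof of \eqref{eq:lower}.} On the new pairs take $t_\mu=t_\mu(q)$ from Lemma \ref{lem:dirichlet}, so that $w=q$. These coefficients obey \eqref{eq:lower}, because $|\partial v|_{-1}\le\|v\|$ by \eqref{eq:sbp}. Put $S_i=\sum_{j>i}A_j$, and define $S_i'$ likewise. Then \eqref{eq:identity} becomes
\[
q=\sum t_\mu\zeta_\mu+\sum S_i(f_{i+1}-f_i)+\sum S_i'(f'_{i+1}-f'_i)+(q,1)f_0 .
\]
This defines the remaining functionals. We have $t_0(q)=L^{-1/2}(q,1)$, which vanishes for $q=\partial v$ and satisfies $|t_0(q)|\le\|q\|\le L|q|_1$. For $\mu=(T_i,T_{i+1})$ we have $t_\mu(q)=r_{i+1}^{-1/2}S_i$. For $\sigma=0,1$, Young's inequality, \eqref{eq:charge} and Lemma \ref{lem:dirichlet} give
\[
\sum_ir_{i+1}^{-1-2\sigma}S_i^2\lesssim\sum_jr_j^{-1-2\sigma}A_j^2\lesssim|q|_\sigma^2 .
\]
This proves the first two bounds. If $q=\partial v$, then $|\sum_jA_j|=L^{-1}|\sum_pg_pv_p|\le L^{-1/2}\|v\|$. Writing $S_i=\sum_jA_j-\sum_{j\le i}A_j$ and using $\sum r_i\le3L$, we obtain
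\[
\sum_ir_iS_i^2\lesssim\|v\|^2+\sum_jr_jA_j^2\lesssim\|v\|^2 .
\]
Since $a_\mu^{-2}t_\mu(q)^2=r_iS_i^2$, this is the third bound.
\end{proof}

The functionals $t_\mu$ are used only in the analysis. The algorithm needs only the following transforms.

\begin{lemma}\label{lem:cost}
After $O(n\log(n+1))$ setup operations, the maps $t\mapsto\sum t_\mu\zeta_\mu$ and $t\mapsto\sum_{\mu\ne0}t_\mu\xi_\mu$ and their transposes can be applied in $O(n)$ operations.
\end{lemma}

\begin{proof}
Each pivot is found by binary search and a range maximum query. We sort the pivots by level and skip the levels without a new knot. Over all levels there are at most $3n$ distinct hat functions. Their moments $m_j$ and $\bar y_j$ follow from the partial sums of $h_i$, $h_ic_i$ and $h_ic_i^2$.

Each $\eta_\mu$ is a combination of at most three hats. Each $f_i$ is a combination of at most $15$ hats of the first level with $\ell_k<r_i$, and likewise for $f_i'$. A hat of level $k-1$ that is not a hat of level $k$ is a combination of at most $31$ hats of level $k$. We distribute the coefficients to the hats and then, in order of increasing level, expand each hat once, when it disappears. This yields the cell values of $\sum t_\mu\zeta_\mu$ in $O(n)$ operations. The second map needs in addition a diagonal scaling and one running sum. Reversing these linear operations gives the transposes.
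\end{proof}

\section{Convergence analysis}\label{sec:conv}

From now on constants may depend on $d$. We write $N$ for the number of cells in the domain and $n$ for the largest number of cells in one direction.

\subsection{Boxes}

\begin{theorem}\label{thm:box}
There is an absolute constant $C$ such that, for every box $R\subset\mathbb R^d$, every tensor grid on $R$, and all $\epsilon>0$ and $0\le\lambda\le\infty$, the spectrum of $\cB_R\cA$ lies in $[C^{-d},C^d]$. In particular, with $\omega=C^{-d}$,
\[
\|I-\omega\cB_R\cA\|_\cA\le1-C^{-2d}.
\]
After $O(N+n\log n)$ setup operations, one step takes $O(N)$ operations and storage.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:frame}, synthesis and analysis on $X$ are bounded in $\|\cdot\|$ with coefficient weights $1$, and in $|\cdot|_1$ with weights $b_\mu^2$. Each $v\in Y$ has the expansion $v=\sum_{\mu\ne0}a_\mu^{-1}t_\mu(\partial v)\xi_\mu$. Synthesis and analysis on $Y$ are thus bounded in $\|\cdot\|$ with weights $1$, and in $|\cdot|_1$ with weights $a_\mu^2$.

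The norm of a tensor product of Hilbert space operators is the product of their norms. With \eqref{eq:divframe}, this gives for all coefficients $\bt$
\begin{equation}\label{eq:synth}
\|\Phi\bt\|^2\le C^d\sum_\bmu|\bt_\bmu|^2,\qquad|\Phi\bt|_1^2\le C^d\sum_\bmu\bt_\bmu^TD_\bmu\bt_\bmu,\qquad\|\dv\Phi\bt\|^2\le C^d\sum_\bmu(\ba_\bmu^T\bt_\bmu)^2 .
\end{equation}
Conversely, given $\bu$, put $t_{\bmu,i}=a_{\mu_i}^{-1}(t_{\mu_1}\otimes\dots\otimes t_{\mu_d})(\partial_iu_i)$. Then $\Phi\bt=\bu$. Since $t_0\circ\partial=0$,
\[
\ba_\bmu^T\bt_\bmu=(t_{\mu_1}\otimes\dots\otimes t_{\mu_d})(\dv\bu).
\]
The bounds for the analysis maps give
\begin{equation}\label{eq:anal}
\sum_\bmu\bt_\bmu^TD_\bmu\bt_\bmu\le C^d|\bu|_1^2,\qquad\sum_\bmu(\ba_\bmu^T\bt_\bmu)^2\le C^d\|\dv\bu\|^2 .
\end{equation}

For finite $\lambda$, \eqref{eq:bsr} and \eqref{eq:B} say that $\cB_R=\Phi\operatorname{diag}(\cM_\bmu^{-1})\Phi^*$. As $\Phi$ is onto,
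\begin{equation}\label{eq:schwarz}
(\cB_R^{-1}\bu,\bu)=\min_{\Phi\bt=\bu}\sum_\bmu\bt_\bmu^T\cM_\bmu\bt_\bmu .
\end{equation}
By \eqref{eq:synth} and \eqref{eq:anal}, this lies between $C^{-d}\|\bu\|_\cA^2$ and $C^d\|\bu\|_\cA^2$. For $\lambda=\infty$, \eqref{eq:bsr} inverts the form $\epsilon D_\bmu$ on the subspace $\ba_\bmu^T\bt_\bmu=0$. By \eqref{eq:synth} and \eqref{eq:anal}, $\Phi$ maps the product of these subspaces onto the divergence-free fields, and the same argument applies.

There are at most $6^dN$ systems \eqref{eq:bsr}. The maps $\Phi$ and $\Phi^*$ are applied one direction at a time by Lemma \ref{lem:cost}.
\end{proof}

The proof also covers an additional term $\alpha(\bu,\bv)$ in \eqref{eq:mac}, as in implicit time stepping or the Brinkman equations. One replaces $\epsilon D_\bmu$ by $\alpha I+\epsilon D_\bmu$, and the bound is uniform in $\alpha\ge0$.

The grids in Theorem \ref{thm:box} do not satisfy a uniform inf-sup condition. On the unit square, let the first two widths in both directions be $h$ and $H$, and let $p$ be the indicator of the corner cell minus its mean. If $u$ and $v$ are the unknowns on the two interior faces of this cell, then
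\[
\|p\|^2=h^2(1-h^2),\qquad(p,\dv\bu)=h(u+v),\qquad|\bu|_1^2\ge\frac{h+H}{h}(u^2+v^2).
\]
The last bound keeps only the differences across the walls. So the inf-sup constant is $O(\sqrt{h/H})$ as $h/H\to0$.

\subsection{Rectilinear domains}

Let $\Omega$ be a rectilinear domain that is Lipschitz, that is, locally a Lipschitz subgraph. Let the grid be $\Gamma$-graded at the break points. In this subsection constants may depend on $\Omega$ and $\Gamma$. We reduce the problem to boxes by one-dimensional extension operators, a device used for scalar spline and wavelet bases in \cite{CF,CDFS}. Here the decomposition must also control the divergence.

For each side $J$ of a block, fix a smooth function of integral one with compact support in the interior of $J$, and let $f_J\in X$ be its cell averages. For a block $K=\prod J_j$ put $f_K=\bigotimes f_{J_j}$. For two blocks $K,K'\subset\Omega$ that share a face normal to direction $i$, consider the field whose only nonzero component is $u_i=\partial_i^{-1}(f_K-f_{K'})$. It satisfies $|\bu|_1\lesssim1$. Let $V_0(\Omega)$ be the span of these fields; its dimension is bounded in terms of $\Omega$. Define
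\[
\cB_\Omega=\cB_0+\sum_B\cB_B .
\]
Here $\cB_0$ is the exact Galerkin solve in $V_0(\Omega)$, or in its divergence-free subspace if $\lambda=\infty$. The sum runs over the boxes $B\subset\Omega$ that are unions of blocks, and $\cB_B$ is \eqref{eq:B} on $B$, extended by zero.

We call an operator between one-dimensional grid spaces \emph{stable} if it is uniformly bounded both in $\|\cdot\|$ and in $|\cdot|_1$. Applied in one direction of a tensor product, a stable operator is bounded in both $d$-dimensional norms.

\begin{lemma}\label{lem:ext}
Let $(z_-,z)$ and $(z,z_+)$ be adjacent sides of blocks, and let $X,Y$ be the grid spaces of $(z_-,z_+)$. There are stable operators $E^X$ on $X$ and $E^Y$ on $Y$ with $\partial E^Y=E^X\partial$. Each depends only on the values at points $x\ge z$ and leaves these values unchanged.
\end{lemma}

\begin{proof}
We use an extension of Stein's type \cite{Stein}. Let $z=0$ and $h=h(z)$. For $v\in Y$, regard $v$ as a piecewise linear function on $[0,\infty)$ that vanishes beyond $z_+$. For $q\in X$, let $v$ be the function of this kind with slope $q_i$ on each cell $i$ in $[0,z_+]$. Choose $\vartheta\in C_c^\infty(1,2)$ with $\int\vartheta=1$ and $\int t\vartheta(t)\,dt=-1$. Choose a smooth $\chi$ that equals $1$ near $0$ and vanishes near $|z_-|$. For $x\ge0$ put
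\[
W(x)=v(x),\qquad W(-x)=\chi(x)F(x),\qquad F(x)=\int_1^2\vartheta(t)v(tx)\,dt .
\]
Let $E^Yv$ be the nodal values of $W$, and let $E^Xq$ be the cell averages of $W'$. Only stability needs proof.

We have $F'(x)=\int t\vartheta\,v'(tx)\,dt$ and $xF'(x)=-\int(t\vartheta)'v(tx)\,dt$. Hence, in $L^2(0,\infty)$,
\begin{equation}\label{eq:F}
\|F\|_{L^2}+\|xF'\|_{L^2}\lesssim\|v\|_{L^2},\qquad\|F'\|_{L^2}\lesssim\|v'\|_{L^2}.
\end{equation}
With the Poincar\'e inequality, this gives $\|E^Xq\|\lesssim\|q\|$, and therefore $|E^Yv|_1\lesssim|v|_1$.

For $x<h/2$ we have $F'(x)=-v'(0+)$. Also $h^3v'(0+)^2\lesssim\int_0^hv^2$, so $\|(x+h)F'\|_{L^2}\lesssim\|v\|_{L^2}$. On a cell $i$ to the left of $0$, the endpoint values of $W$ satisfy $h_iW^2\lesssim\int W^2+h_i^2\int(W')^2$, with integrals over the cell. On that cell $h_i\le\Gamma(|x|+h)$. Summing gives $\|E^Yv\|\lesssim\|v\|$.

Finally, $F''=0$ for $x<h/2$. In general $xF''(x)=-\int(t^2\vartheta)'v'(tx)\,dt$, which is bounded by a multiple of the oscillation of $v'$ on $[x,2x]$. For $x\ge h/2$, the cells meeting $[x,2x]$ have their centres in $[x/2,(2+2\Gamma)x]$. With $q$ again read as a piecewise linear function, zero beyond $z_+$, we get
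\[
F''(x)^2\lesssim\frac1x\int_{x/2}^{(2+2\Gamma)x}(q')^2,\qquad\text{so}\qquad\|F''\|_{L^2}\lesssim|q|_1 .
\]
By \eqref{eq:F}, $\|W''\|_{L^2(z_-,0)}\lesssim|q|_1$. The function $W'$ is continuous at $0$, constant on the first cell to the right of $0$, and zero near $z_-$. The averages of an $H^1$ function over cells $i$ and $i+1$ differ by at most $g_i^{1/2}$ times the $L^2$ norm of its derivative on these cells. The same holds, up to a constant, for the difference at $z_-$. The remaining differences are those of $q$. Hence $|E^Xq|_1\lesssim|q|_1$.
\end{proof}

\begin{lemma}\label{lem:boxes}
Every $\bu\in V(\Omega)$ can be written as $\bu=\bu_0+\sum_B\bu_B$, with $\bu_0\in V_0(\Omega)$ and $\bu_B\in V(B)$, so that each term $\bv$ of the sum satisfies
\begin{equation}\label{eq:good}
|\bv|_1\lesssim|\bu|_1,\qquad\|\dv\bv\|\lesssim\|\dv\bu\| .
\end{equation}
\end{lemma}

\begin{proof}
Call a union of blocks $U$ \emph{monotone} if, at each vertex of the block partition, the axes can be oriented with the following property: among the blocks at this vertex, the neighbour of a block of $U$ in a negative coordinate direction also belongs to $U$.

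The domain $\Omega$ is monotone. Near a boundary vertex, small translations in an open cone of directions map $\Omega$ into itself. We choose such a direction without zero components and orient the axes against it. Monotonicity is preserved when $U$ is intersected with a half-space bounded by a block plane. We prove the lemma for all monotone $U\subset\Omega$, connected or not, by induction on the number of blocks in the bounding box of $U$.

\emph{Step 1: the bounding box has at most two blocks in each direction.} All its blocks share a vertex $z$, at which we orient the axes. Let $\mathcal J$ be the set of directions with two blocks. For $j\in\mathcal J$ let $E_j$ act in direction $j$, as $E^Y$ on $u_j$ and as $E^X$ on the other components and on $Q$. These operators commute with each other and with $\dv$. Write
\[
\bu=\sum_{S\subset\mathcal J}\bu_S,\qquad\bu_S=\prod_{j\in S}E_j\prod_{j\in\mathcal J\setminus S}(I-E_j)\,\bu .
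\]
Each $\bu_S$ satisfies \eqref{eq:good}. Let $K_S$ be the block that lies on the positive side of $z$ for $j\in S$ and on the negative side for $j\in\mathcal J\setminus S$. The field $\bu_S$ depends only on the values of $\bu$ in $\{x_j\ge z_j,\ j\in S\}$. If $K_S$ is not in $U$, then by monotonicity no block of this region is in $U$, and $\bu_S=0$. If $K_S$ is in $U$, then the part $B$ of the bounding box with $x_j<z_j$ for all $j\in\mathcal J\setminus S$ lies in $U$, and $\bu_S\in V(B)$.

\emph{Step 2: cutting.} Otherwise there are, say in direction $1$, consecutive break points $z<z'$ strictly inside the bounding box. Put
\[
J=(z,z'),\qquad U_-=U\cap\{x_1<z'\},\qquad U_+=U\cap\{x_1>z\}.
\]
Let $\theta$ be the nodal function with $\partial\theta=-f_J$ that equals $1$ for $x_1\le z$; it vanishes for $x_1\ge z'$. For a nodal function $v$, let $\bar v$ be its midpoint values. Then
\[
\partial(\theta v)=\bar\theta\,\partial v-f_J\bar v .
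\]
The maps $v\mapsto\theta v$, $q\mapsto\bar\theta q$ and $v\mapsto f_J\bar v$ are stable. Indeed, the multipliers and their interior difference quotients are uniformly bounded, $v\mapsto\bar v$ increases neither norm, and in one dimension $|\cdot|_1$ controls the maximum norm.

\emph{Step 3: a lifting.} Let $U'\subset\Omega$ be monotone and let $q\in Q$ vanish outside $U'$. We claim that there is $\bw\in V(U')$ with
\begin{equation}\label{eq:lift}
|\bw|_1\lesssim|q|_1,\qquad q-\dv\bw\in\operatorname{span}\{f_K:K\subset U'\}.
\end{equation}
Split $q$ repeatedly into $\bar\theta q$ and $(1-\bar\theta)q$ as in Step 2, and then apply the operators of Step 1. This gives $q=\sum q_B$, where $q_B$ is supported in a box $B\subset U'$ and $|q_B|_1\lesssim|q|_1$. For each $B$ choose a block $K=\prod J_j\subset B$, and let $\Pi_j$ be the stable map $q\mapsto(q,1)f_{J_j}$ in direction $j$. The field with components
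\[
\partial_j^{-1}(I-\Pi_j)\Pi_1\cdots\Pi_{j-1}q_B,\qquad j=1,\dots,d,
\]
lies in $V(B)$. It is obtained from $q_B$ by stable operators, and its divergence is $q_B-(q_B,1)f_K$. Summing over $B$ proves \eqref{eq:lift}.

\emph{Step 4: the induction step.} Let $\Theta\bu=(\theta u_1,\bar\theta u_2,\dots,\bar\theta u_d)$. Then $\Theta\bu\in V(U_-)$, $\bu-\Theta\bu\in V(U_+)$, and $\dv\Theta\bu=\bar\theta\dv\bu-q$ with $q=f_J\bar u_1$. The function $q$ vanishes outside $U'=U_-\cap U_+$, and $|q|_1\lesssim|\bu|_1$. Take $\bw$ from \eqref{eq:lift} and put $q_0=q-\dv\bw$. Then $\|q_0\|\lesssim|\bu|_1$ and
\[
\dv(\Theta\bu+\bw)=\bar\theta\dv\bu-q_0 .
\]
On each connected component of $U_-$ the left side has integral zero. So the integral of $q_0$ over that component has modulus $\lesssim\|\dv\bu\|$. Along a spanning tree of the blocks of each component, we move all coefficients of $q_0$ to a single block. This yields $\bw_-\in V_0(U_-)$ with
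\[
|\bw_-|_1\lesssim\|q_0\|,\qquad\|\dv\bw_--q_0\|\lesssim\|\dv\bu\| .
\]
Thus $\bu_-=\Theta\bu+\bw+\bw_-\in V(U_-)$ satisfies \eqref{eq:good}. In the same way there is $\bw_+\in V_0(U_+)$ such that $\bu_+=\bu-\Theta\bu-\bw+\bw_+\in V(U_+)$ satisfies \eqref{eq:good}. The remainder $\bu-\bu_--\bu_+$ lies in $V_0(U)$ and satisfies \eqref{eq:good} by the triangle inequality. We now apply the induction hypothesis to $\bu_-$ and $\bu_+$.
\end{proof}

\begin{theorem}\label{thm:domain}
Let $\Omega\subset\mathbb R^d$ be a Lipschitz rectilinear domain, and let the grid be $\Gamma$-graded at the break points. There is $C=C(\Omega,\Gamma)$ such that, for all $\epsilon>0$ and $0\le\lambda\le\infty$, the spectrum of $\cB_\Omega\cA$ lies in $[1/C,C]$. Hence $\|I-C^{-1}\cB_\Omega\cA\|_\cA\le1-C^{-2}$. After $O(N+n\log n)$ setup operations, one step takes $O(N)$ operations and storage, with constants that depend only on $\Omega$.
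\end{theorem}

\begin{proof}
The identity \eqref{eq:schwarz}, applied to the sum of the subspaces, and Theorem \ref{thm:box} on each box give
\[
(\cB_\Omega^{-1}\bu,\bu)\simeq\min\Big\{\|\bu_0\|_\cA^2+\sum_B\|\bu_B\|_\cA^2:\ \bu=\bu_0+\sum_B\bu_B\Big\}.
\]
The minimum is $\gtrsim\|\bu\|_\cA^2$, because the number of boxes depends only on $\Omega$. It is $\lesssim\|\bu\|_\cA^2$ by Lemma \ref{lem:boxes}. If $\dv\bu=0$, all terms in that lemma are divergence-free, which covers $\lambda=\infty$. Each box has at most $N$ cells, and $V_0(\Omega)$ has bounded dimension, so the cost follows from Theorem \ref{thm:box}.
\end{proof}

\subsection{V(1,1)-cycle}

We finally show that the same coarsening supports Braess--Sarazin relaxation in its usual role as a smoother. Let $\Omega$ be a box and let $\lambda<\infty$. Put $Y_k=\{v\in Y:\partial v\in X_k\}$. For $v\in Y_k$, \eqref{eq:sbp} and \eqref{eq:inverse} give $\|\partial v\|^2\le\|v\|\,|\partial v|_1\lesssim\ell_k^{-1}\|v\|\,\|\partial v\|$. So \eqref{eq:inverse} holds in $Y_k$ as well.

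Define $V_k$ and $Q_k$ as in Section \ref{sec:disc}, with $X_k^j$ and $Y_k^j$ in place of $X^j$ and $Y^j$. Then $\dv V_k\subset Q_k$. The coarsest level $k_0$ is the first with $\ell_{k_0}<\min_jL_j$, and the problem on it is solved exactly. The finest level is the first $k\ge k_0$ with $X_k^j=X^j$ for all $j$. We use the inclusions as prolongations, together with Galerkin coarse operators.

On level $k>k_0$, Braess--Sarazin relaxation replaces the vector Laplacian by a symmetric form $\cD_k$. After the pressure in $Q_k$ is eliminated, an exact step with damping $\omega$ solves the residual equation in $V_k$ with the form
\[
\cM_k(\bv,\bw)=\omega^{-1}\big(\epsilon\cD_k(\bv,\bw)+\gamma(\dv\bv,\dv\bw)\big).
\]
We assume that $0<\omega\le1$ and
\begin{equation}\label{eq:smoother}
\omega|\bv|_1^2\le\cD_k(\bv,\bv)\le C_D\,\ell_k^{-2}\|\bv\|^2\qquad\text{for }\bv\in V_k .
\end{equation}
We use the basis of $V_k$ formed by tensor products of the $\phi_j$ and of the functions $\psi_j=\partial^{-1}(\hat\phi_j-\hat\phi_{j+1})$, $1\le j<M$.

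\begin{lemma}
Let $\cD_k$ be the diagonal of the vector Laplacian in this basis (Jacobi). Then \eqref{eq:smoother} holds with $\omega$ and $C_D$ depending only on $d$. It also holds if $\cD_k^{-1}$ is a fixed multiple of a sum of exact Laplacian solves on patches that cover the basis (additive Vanka). In that case the constants also depend on the multiple and on bounds for the size and overlap of the patches.
\end{lemma}

\begin{proof}
Each basis function is coupled to boundedly many others, which gives the left inequality for a fixed $\omega$. By \eqref{eq:stable} and \eqref{eq:inverse}, the right inequality for Jacobi follows once we show that $\sum\kappa_j^2\|\psi_j\|^2\lesssim\|v\|^2$ for $v=\sum\kappa_j\psi_j$.

Let $e_j(x_p)=\sum_{i\le p}h_i\hat\phi_j(c_i)-1_{x_p>y_j}$. This function is supported in $[y_{j-1},y_{j+1}]$ and has modulus at most one. By \eqref{eq:trace}, $\|e_j\|^2\le(\hat\phi_j,|x-y_j|)\le2\ell_k^2/m_j$. Since $\psi_j=1_{(y_j,y_{j+1})}+e_j-e_{j+1}$, \eqref{eq:gaps} and \eqref{eq:mass} give $\|\psi_j\|^2\lesssim\Delta_j$. With $\kappa_0=\kappa_M=0$, the same formula gives
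\[
\sum_j\Delta_j\kappa_j^2\lesssim\|v\|^2+\ell_k^2\sum_j\frac{(\kappa_j-\kappa_{j-1})^2}{m_j}\lesssim\|v\|^2+\ell_k^2\|\partial v\|^2\lesssim\|v\|^2 .
\]

The Vanka form is a multiple of the minimum of $\sum|\bv_i|_1^2$ over all splittings of $\bv$ into patch functions. Assigning each basis function to one patch bounds it by a multiple of the Jacobi form.
\end{proof}

\begin{theorem}\label{thm:vcycle}
Let $\Omega$ be a box whose grid is $\Gamma$-graded at both end points in each direction, and assume \eqref{eq:smoother}. Then the V(1,1)-cycle with exact Braess--Sarazin relaxation contracts in $\|\cdot\|_\cA$ by a factor $\delta<1$ that depends only on $d$, $\Gamma$, $\omega$ and $C_D$, for all $\epsilon>0$ and $0\le\lambda<\infty$.
\end{theorem}

\begin{proof}
The pivot cell of $T_i$ has distance $r_{i+1}$ from the wall and reaches at least to $r_i/3$. If $r_{i+1}>0$, the grading gives $r_i\le3(1+2\Gamma)r_{i+1}$. The same holds at the right wall.

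We assign a level $k(\mu)$ to each one-dimensional index. A new pair keeps its own level. The index $(T_i,T_{i+1})$ gets the first level with $\ell_k<r_{i+1}$, and likewise at the right wall. The index $0$ gets $k_0$. Then $\zeta_\mu\in X_{k(\mu)}$, and $b_\mu\ge a_\mu\gtrsim1/\ell_{k(\mu)}$ for $\mu\ne0$.

Given $\bu$, take the coefficients $\bt$ of \eqref{eq:anal}. Let $\bu_k\in V_k$ and $\tau_k^2$ be the parts of $\Phi\bt$ and $\sum\bt_\bmu^T\cM_\bmu\bt_\bmu$ with $\max(k_0,k(\mu_1),\dots,k(\mu_d))=k$. Then $\sum\tau_k^2\lesssim\|\bu\|_\cA^2$ and $\|\bu_k\|_\cA\lesssim\tau_k$. If $k>k_0$, each of these $\bmu$ has a direction $j=j(\bmu)$ with $a_{\mu_j}\gtrsim1/\ell_k$. In particular $D_\bmu\gtrsim\ell_k^{-2}I$. Summing over the same $\bmu$, put
\[
\tilde\bu_k=\sum_\bmu a_{\mu_j}^{-1}(\ba_\bmu^T\bt_\bmu)\,\Phi_{\bmu,j}.
\]
By \eqref{eq:divframe} and \eqref{eq:synth},
\[
\dv\tilde\bu_k=\dv\bu_k,\qquad\epsilon\|\bu_k\|^2+\gamma\|\tilde\bu_k\|^2\lesssim\ell_k^2\tau_k^2 .
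\]
Let $\cM_{k_0}$ be the form of $\cA$. Then \eqref{eq:smoother} gives $\cM_k(\bu_k,\bu_k)\lesssim\tau_k^2$ for all $k\ge k_0$.

Let $\bw\in V_k$ and $k'>k$. We estimate the tangential derivatives in $(\bw,\bu_{k'})_1$ by \eqref{eq:scs}. We estimate the normal derivatives, and the term $(\dv\bw,\dv\tilde\bu_{k'})$, by \eqref{eq:sbp} and \eqref{eq:inverse}. This gives
\[
|(\cA\bw,\bu_{k'})|\lesssim\epsilon\,2^{-(k'-k)/2}|\bw|_1\,\ell_{k'}^{-1}\|\bu_{k'}\|+\gamma\,\ell_k^{-1}\|\dv\bw\|\,\|\tilde\bu_{k'}\|\lesssim2^{-(k'-k)/2}\|\bw\|_\cA\,\tau_{k'} .
\]

We conclude with the subspace correction argument of \cite{Xu}. Put $\be_{k_0-1}=\bu$ and $\be_k=\be_{k-1}-\bw_k$, where $\bw_k\in V_k$ solves $\cM_k(\bw_k,\bv)=(\cA\be_{k-1},\bv)$ for all $\bv\in V_k$. Let $\mathcal E\bu$ be the last $\be_k$. Since $\cM_k(\bv,\bv)\ge\|\bv\|_\cA^2$,
\[
S:=\sum_k\cM_k(\bw_k,\bw_k)\le\|\bu\|_\cA^2-\|\mathcal E\bu\|_\cA^2 .
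\]
On the other hand,
\[
\|\bu\|_\cA^2=\sum_{k'}\Big(\cM_{k'}(\bw_{k'},\bu_{k'})+\sum_{k<k'}(\cA\bw_k,\bu_{k'})\Big)\lesssim S^{1/2}\|\bu\|_\cA .
\]
Hence $\|\mathcal E\|_\cA^2\le\delta<1$. The error operator of the V(1,1)-cycle is $\mathcal E\mathcal E^*$, with the adjoint taken in the energy inner product, so its norm is at most $\delta$.
\end{proof}

Theorem \ref{thm:vcycle} bounds only the convergence factor. The cycle solves a Schur complement system exactly on each level, and we make no claim about its cost.

\section{Conclusions}\label{sec:concl}

We have extended parameter-robust Braess--Sarazin relaxation for the MAC discretization of linear elasticity to non-uniform tensor grids. In the frame of Section \ref{sec:disc}, the relaxation has a diagonal Schur complement and is by itself a solver with linear cost per step. On a box its convergence factor is bounded in terms of the dimension alone, for every grid and all Lam\'e constants $\epsilon>0$, $\lambda\ge0$. On Lipschitz rectilinear domains the bound also depends on the domain and on the grading at the break points. For boxes with grids graded at the walls, the same coarsening gives a uniformly convergent V(1,1)-cycle with exact Braess--Sarazin smoothing.

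The results are theoretical. The operation counts refer to exact arithmetic, the constants have not been optimized, and we have not run numerical experiments. We have not treated traction boundary conditions, and we do not know whether a solver with the properties of Theorem \ref{thm:domain} exists without the grading assumption.

\end{document}
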